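\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{{\sf E}}
\newcommand{\sP}{{\sf P}}
\newcommand{\tE}{\tilde{\sf E}}
\newcommand{\LL}{{\sf L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\ua}{\underline{a}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}

\title{Optimal Rates for $\chi^2$ Filter Stability\\ under a Uniform Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward map of Kim, Joshi and Mehta turns a Poincar\'e inequality for a hidden Markov model into decay of the expected $\chi^2$-divergence between two filters, provided the likelihood ratio of the priors is bounded away from zero. This paper determines what remains true without that proviso. The observations are in white noise, the range of the observation function has diameter at most $\Delta$, and at one fixed horizon the Poincar\'e inequality holds with constant $c$ for every prior. For priors at finite $\chi^2$-divergence, the optimal worst-case exponential rate is $\min\{c,\,2c-\Delta^2\}$. Every smaller rate holds with a constant that is independent of the priors and the state-space, and every larger rate fails for some model. In particular, the filter is $\chi^2$-stable if $c>\Delta^2/2$. For each $c<\Delta^2/2$, a model with vector observations is constructed in which the expected divergence grows exponentially, although the signal satisfies the Doeblin condition and the incorrect prior is its invariant measure. On a finite state-space, $\chi^2$-stability for all absolutely continuous pairs of priors is equivalent to ergodicity, so detectability does not suffice.
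\end{abstract}

\section{Introduction}\label{sec:intro}

For a Markov process, the Poincar\'e inequality (PI) and the decay of $\chi^2$-divergence are two forms of one statement. Let $\{P_t:t\ge0\}$ be a Markov semigroup with invariant measure $\bar\mu$, and for probability measures $\mu\ll\nu$ write
\[
\chi^2(\mu\mid\nu):=\int\Big(\frac{\ud\mu}{\ud\nu}-1\Big)^2\ud\nu .
\]
The PI with constant $c$ says that $P_t$ contracts variances by the factor $e^{-ct}$ \cite[Thm.~4.2.5]{BGL}. Passing to the adjoint,
\[
\text{(Markov process)}\qquad \chi^2(\mu P_T\mid\bar\mu)\le e^{-cT}\chi^2(\mu\mid\bar\mu).
\]

Kim, Joshi and Mehta \cite{KJM} extended this argument to the nonlinear filter of a hidden Markov model (HMM), with a \emph{backward map} in place of the semigroup. Let $\pi_T^\mu$ and $\pi_T^\nu$ be the filters computed from the true prior $\mu$ and from an incorrect prior $\nu$. If the backward map contracts variance by $e^{-cT}$, then \cite[Prop.~2]{KJM}
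\begin{equation}\label{eq:KJM}
\text{(filter)}\qquad \E^\mu\big(\chi^2(\pi_T^\mu\mid\pi_T^\nu)\big)\le\frac1{\ua}\,e^{-cT}\chi^2(\mu\mid\nu),\qquad \ua:=\operatorname*{ess\,inf}\frac{\ud\mu}{\ud\nu}.
\end{equation}
The two estimates differ by the factor $1/\ua$. This factor is infinite as soon as $\mu$ excludes a set of states that $\nu$ allows, or has lighter tails than $\nu$.

\subsection{Aims and contributions}

The purpose of this paper is to find out how far \eqref{eq:KJM} can be improved. There are three questions:
\begin{enumerate}
\item[\textbf{Q1.}] Can $1/\ua$ be replaced by a constant that does not depend on the priors? At what cost in the rate?
\item[\textbf{Q2.}] Is that cost unavoidable? Can $\chi^2$-stability fail while the PI holds?
\item[\textbf{Q3.}] On a finite state-space, detectability makes the Poincar\'e constant positive \cite[Prop.~6]{KJM}. Does it make the filter $\chi^2$-stable?
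\end{enumerate}
The answers are given for white noise observations, with an observation function whose range has diameter at most $\Delta$. For Q1 and Q2, the PI is assumed with the same constant $c$ for every prior, and $\chi^2(\mu\mid\nu)<\infty$. The optimal worst-case rate is then
\[
\min\{c,\;2c-\Delta^2\}
\]
(Prop.~\ref{prop:upper} is the upper bound, and Prop.~\ref{prop:lower} with Rem.~\ref{rem:optimal} the lower bound). Thus the exponent in \eqref{eq:KJM} survives when $c\ge\Delta^2$, it is reduced when $\Delta^2/2<c<\Delta^2$, and decay can turn into exponential growth when $c<\Delta^2/2$. The optimal rate is also found for every moment of the divergence of order between $\frac12$ and $1$. The answer to Q3 is negative (Prop.~\ref{prop:finite}).

\subsection{Outline}

Sec.~\ref{sec:prelim} fixes the model and the form of the PI. The upper bound is stated in Sec.~\ref{sec:upper} and the matching examples in Sec.~\ref{sec:lower}. Sec.~\ref{sec:model} relates the PI and $\chi^2$-stability to ergodicity and detectability. All proofs are collected in the Appendix.

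\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Hidden Markov model}

The state-space $\bS$ is a locally compact Polish space, and $\clP(\bS)$ is the set of its Borel probability measures. The following is in force throughout.

\newP{Assumption 1}
\begin{enumerate}
\item The signal $X$ is a time-homogeneous Markov process on $\bS$ with c\`adl\`ag paths and Borel transition kernels $P_t$.
\item The observation is $Z_t=\int_0^th(X_s)\ud s+W_t$, where $W$ is a standard Brownian motion (B.M.) in $\R^m$, independent of $X$.
\item The function $h:\bS\to\R^m$ is Borel, and $|h(x)-h(y)|\le\Delta$ for all $x,y\in\bS$.
\end{enumerate}

When $X_0\sim\rho$, the law of $(X,Z)$ is $\sP^\rho$ and its expectation is $\E^\rho$. With $\clZ_t:=\sigma(Z_s:s\le t)$, the filter is $\pi_t^\rho(f):=\E^\rho(f(X_t)\mid\clZ_t)$.

\subsection{Filter stability}

For priors $\mu\ll\nu$, set $\gamma_t:=\ud\pi_t^\mu/\ud\pi_t^\nu$, so that $\gamma_0=\ud\mu/\ud\nu$. Define
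\[
\chi_t^2:=\chi^2(\pi_t^\mu\mid\pi_t^\nu),\qquad J_q(T):=\Big(\E^\mu\big((\chi_T^2)^q\big)\Big)^{1/q}.
\]
The left-hand side of \eqref{eq:KJM} is $J_1(T)$.

\begin{definition}
The filter is \emph{$\chi^2$-stable} for the pair $(\mu,\nu)$ if $J_1(T)\to0$ as $T\to\infty$. (In \cite[Defn.~1]{KJM} this is required for every pair $\mu\ll\nu$.)
\end{definition}

\subsection{Backward map and PI}

Fix a horizon $\tau>0$ and a prior $\rho$. Let $\mathcal S^\rho$ be the Hilbert space of $\clZ_\tau$-measurable random functions $F$ on $\bS$ with $\pi_\tau^\rho(F)=0$ and $\E^\rho(F(X_\tau)^2)<\infty$. The backward map $\LL_0:\mathcal S^\rho\to L^2(\rho)$ of \cite{KJM} is
\[
(\LL_0F)(x):=\E^\rho\big(F(X_\tau)\mid X_0=x\big).
\]

\begin{definition}\label{def:PI}
The HMM satisfies the \emph{uniform Poincar\'e inequality} $\PI(c,\tau)$, with $c>0$, if
\[
\rho\big((\LL_0F)^2\big)\le e^{-c\tau}\,\E^\rho\big(F(X_\tau)^2\big)\qquad\text{for all }\rho\in\clP(\bS),\ F\in\mathcal S^\rho .
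\]
\end{definition}

In the notation of \cite[Defn.~3 and Rem.~5]{KJM}, this says that $c^\rho\ge c$ at every prior for which $\LL_0$ is not identically zero. Prop.~\ref{prop:doeblin} identifies the models that satisfy it for some $c$.

\section{A Prior-Free Bound for the Nonlinear Filter}\label{sec:upper}

For $q\in[\frac12,1]$ define
\[
\eta_q:=\min\big\{c,\;2c-(2q-1)\Delta^2\big\}.
\]

\begin{proposition}[\textbf{Answer to Q1}]\label{prop:upper}
Suppose Assumption~1 and $\PI(c,\tau)$ hold. Let $q\in[\frac12,1]$ and $\eta<\eta_q$. There is a constant $C$, depending only on $(c,\tau,\Delta,q,\eta)$, such that for all $\mu\ll\nu$ with $\chi^2(\mu\mid\nu)<\infty$,
\begin{equation}\label{eq:main}
J_q(T)\le C\,e^{-\eta T}\chi^2(\mu\mid\nu),\qquad T\ge0 .
\end{equation}
In particular, if $c>\Delta^2/2$ then the filter is $\chi^2$-stable for every such pair. For $q=\frac12$, moreover,
\begin{equation}\label{eq:half}
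J_{1/2}(n\tau)\le e^{-cn\tau}\chi^2(\mu\mid\nu),\qquad n=0,1,2,\ldots
\end{equation}
\end{proposition}

\begin{proof}
Given in Appendix~\ref{ap:upper}.
\end{proof}

\begin{remark}[Idea of the proof]
The only role of $\ua$ in \eqref{eq:KJM} is to bound the likelihood ratio $\ud\sP^\nu/\ud\sP^\mu$ on $\clZ_T$. Here that ratio is controlled by the PI itself. Applied at very unbalanced priors, the PI shows that after time $\tau$ any unnormalized filter is dominated by a fixed multiple of any other, except for a remainder whose expected mass is at most about $e^{-c\tau}$ (Lemma~\ref{lem:dom}). This is applied again to the remainder, and so on, in the manner of the filling scheme of ergodic theory \cite{CO,Rost}. The same lemma controls the large values of $\gamma_t$. Each of the two uses contributes a factor $e^{-cT}$, and the change of measure costs $e^{\Delta^2T}$.
\end{remark}

\begin{remark}[Comparison with the literature]
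The expected relative entropy between two filters never increases \cite{COC}. The corresponding equation for the $\chi^2$-divergence contains a term of indefinite sign, which has obstructed a direct analysis \cite[Sec.~IV-D]{KMM}, \cite{KTM}. The dual approach of \cite{KMM,KM,KJM} avoids this term. The resulting estimates in \cite[Thm.~1 and Prop.~5]{KMM} and in \eqref{eq:KJM} are closed by assuming $\ua>0$. The recent theory for finite HMMs in discrete time \cite{Mehta} obtains $\chi^2$-stability from ergodicity, observability or detectability (the first and third with non-degenerate observations). It assumes equivalent priors, and hence again $\ua>0$. For linear detectable models, $\chi^p$-estimates relative to a Gaussian reference filter are proved in \cite{NP} by PDE methods. Prop.~\ref{prop:upper} needs no pointwise bound on $\gamma_0$, and its constant does not involve the state-space. Prop.~\ref{prop:lower} shows that the indefinite term can in fact overcome the dissipation.
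\end{remark}

\section{Lower Bounds}\label{sec:lower}

Call $X$ a \emph{reset process with rate $c$} if it follows a deterministic flow and is sent to one fixed state at the times of a Poisson process of rate $c$, independent of $X_0$. Such a process satisfies the Doeblin condition. The following lemma is the analogue of \cite[Ex.~3]{KMM}, which treats Doeblin chains on a countable state-space.

\begin{lemma}\label{lem:reset}
A reset process with rate $c$ satisfies $\PI(c,\tau)$ for every $\tau>0$ and every bounded Borel $h$.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{ap:reset}.
\end{proof}

\subsection{Age of a Poisson process}

The \emph{age process} is the reset process on $\bS=[0,\infty)$ that increases at unit speed and is reset to $0$. Its generator and invariant measure are
\[
(\mathcal Af)(x)=f'(x)+c\big(f(0)-f(x)\big),\qquad\bar\mu(\mathrm dx)=ce^{-cx}\ud x .
\]

\begin{proposition}[\textbf{Answer to Q2}]\label{prop:lower}
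Let $c,\Delta,\epsilon>0$, and let $X$ be the age process with rate $c$. In each of the following cases there are a function $h$ satisfying Assumption~1 and equivalent priors $\mu,\nu$ with $\chi^2(\mu\mid\nu)\le\epsilon$.
\begin{enumerate}
\item[(a)] The observation is scalar, and for every $q\in[\frac12,1]$,
\[
\liminf_{T\to\infty}\frac1T\log J_q(T)\ge(2q-1)\Delta^2-2c-\epsilon .
\]
\item[(b)] The incorrect prior is $\nu=\bar\mu$, the observation has a finite dimension $m=m(c,\Delta,\epsilon)$, and
\[
\liminf_{T\to\infty}\frac1T\log J_1(T)\ge\min\Big\{\Delta^2-2c,\;\frac{\Delta^2}2-c\Big\}-\epsilon .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Given in Appendix~\ref{ap:lower}.
\end{proof}

\begin{remark}[Optimality of the rate]\label{rem:optimal}
For the age process with $h=0$, the density $\gamma_T(x)$ equals $\gamma_0(x-T)$ for $x\ge T$ and $1$ otherwise. Hence $\chi_T^2=e^{-cT}\chi_0^2$. Together with part~(a), this shows that \eqref{eq:main} fails for every $\eta>\eta_q$, even if $C$ may depend on the model and the priors. By part~(b), the threshold $c=\Delta^2/2$ is unchanged when $\nu$ is required to be the invariant measure and $m$ is arbitrary.
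\end{remark}

\begin{remark}[What fails below the threshold]
Let $y_0(x):=\E^\nu(\gamma_T(X_T)\mid X_0=x)$. By \cite[Eq.~(2)]{KJM}, $J_1(T)^2\le\var^\nu(y_0(X_0))\,\chi_0^2$. So for $c<\Delta^2/2$ and small $\epsilon$, the variance of $y_0(X_0)$ diverges in both examples. The PI at all priors and all horizons therefore does not imply the variance decay property of \cite{KJM}.

The growth comes from rare observation paths. By \eqref{eq:half}, $\chi_{n\tau}^2\to0$ $\sP^\mu$-almost surely in the same examples. Part~(a) with large $\Delta$ shows that $\frac12$ is the largest moment of $\chi_T^2$ that the PI controls without a restriction on $\Delta$.
\end{remark}

\subsection{A chain with three states}

If the priors may depend on $T$, three states are enough. Take $\bS=\{0,1,2\}$ with rate matrix and observation function
\begin{equation}\label{eq:three}
A=\begin{pmatrix}0&0&0\\c&-c&0\\c&0&-c\end{pmatrix},\qquad h=\begin{pmatrix}0\\\Delta\\\Delta\end{pmatrix}.
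\end{equation}
This is a reset process with rate $c$.

\begin{proposition}\label{prop:three}
Consider the HMM \eqref{eq:three} and fix $T>0$.
\begin{enumerate}
\item[(a)] For $q\in[\frac12,1]$, the supremum of $J_q(T)/\chi^2(\mu\mid\nu)$ over distinct priors $\mu\ll\nu$ is at least $e^{((2q-1)\Delta^2-2c)T}$.
\item[(b)] For $\ua\in(0,1)$, the supremum of $J_1(T)/\chi^2(\mu\mid\nu)$ over $\Delta>0$ and over priors with $\min\gamma_0=\ua$ equals $e^{-cT}/\ua$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given in Appendix~\ref{ap:three}.
\end{proof}

By (a) and Prop.~\ref{prop:upper}, $\PI(c,\tau)$ guarantees that $J_1(T)/\chi_0^2\to0$ uniformly in the priors if and only if $c>\Delta^2/2$. By (b), the bound \eqref{eq:KJM} is the best possible among bounds that involve only $c$, $T$ and $\ua$ as a factor in front of $\chi_0^2$.

\begin{remark}[What is not settled]
The results leave open the endpoint $\eta=\eta_q$ for $q>\frac12$, stability for a fixed pair of priors at $c=\Delta^2/2$, and the threshold when $\nu=\bar\mu$ and $m=1$. Note also that Prop.~\ref{prop:upper} uses the PI at all priors, whereas \eqref{eq:KJM} uses it only at $\nu$.
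\end{remark}

\section{Uniform PI and Model Properties}\label{sec:model}

The total mass of a non-negative measure $\alpha$ is written $|\alpha|$. Define the Dobrushin overlap
\[
\varepsilon_\tau:=\inf_{x,y\in\bS}\big|P_\tau(x,\cdot)\wedge P_\tau(y,\cdot)\big|.
\]

\begin{proposition}\label{prop:doeblin}
Under Assumption~1, $\PI(c,\tau)$ holds for some $c>0$ if and only if $\varepsilon_\tau>0$.
\end{proposition}

As in \cite{KJM}, a finite chain with rate matrix $A$ is called \emph{ergodic} if $Af=0$ only for constant $f$. Equivalently, it has exactly one closed communicating class.

\begin{proposition}[\textbf{Answer to Q3}]\label{prop:finite}
Let $\bS$ be finite and $h$ arbitrary. The following are equivalent:
\begin{enumerate}
\item[(i)] The signal is ergodic.
\item[(ii)] $\PI(c,\tau)$ holds for some $c,\tau>0$.
\item[(iii)] The filter is $\chi^2$-stable for every pair $\mu\ll\nu$.
\end{enumerate}
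\end{proposition}

\begin{proof}
Both propositions are proved in Appendix~\ref{ap:model}.
\end{proof}

The situation is different in total variation. There, ergodicity is sufficient for stability \cite{BCL}, and the weaker property of detectability is necessary and sufficient \cite{vH}.

\begin{example}
The four-state chain simulated in \cite[Sec.~VII]{KJM} has the closed classes $\{1,2\}$ and $\{3,4\}$ when its coupling parameter is zero. The model is detectable for $h=(2,0,0,0)$ and observable for $h=(2,0,-2,0)$. The simulations, which use priors of full support, show decay in both cases. Now take $\mu=(\frac12,\frac12,0,0)$ and $\nu$ uniform. By \eqref{eq:const}, $\E^\mu(\chi_T^2)=1$ for every $T$ and every $h$.
\end{example}

\appendix

\subsection{The unnormalized filter}\label{ap:basic}

Let $\tE$ be the expectation under the reference measure, for which $Z$ is a B.M. independent of $X$. For bounded $g:[0,t]\to\R^m$, set
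\[
D_t(g):=\exp\Big(\int_0^tg\cdot\mathrm dZ-\tfrac12\|g\|^2\Big),
\]
where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,t];\R^m)$. Then $\tE(D_t(g))=1$ and
\begin{equation}\label{eq:Drules}
D_t(g)D_t(g')=e^{\langle g,g'\rangle}D_t(g+g'),\qquad D_t(g)^p=e^{p(p-1)\|g\|^2/2}D_t(pg).
\end{equation}
The unnormalized filter is $\sigma_t^\rho(f):=\tE\big(f(X_t)D_t(h(X))\mid\clZ_t\big)$ with $X_0\sim\rho$. It is extended linearly to finite signed measures $\rho$. Three standard consequences of Bayes' formula and the Markov property are used (see, e.g., \cite{Xiong}):
\begin{itemize}
\item Under $\sP^\rho$, the joint law of $(Z_{[0,t]},X_t)$ is Wiener measure times $\sigma_t^\rho$. Thus $\pi_t^\rho=\sigma_t^\rho/|\sigma_t^\rho|$, the density of $Z_{[0,t]}$ is $|\sigma_t^\rho|$, and $\tE(\sigma_t^\rho)=\rho P_t$.
\item The density $\ud\sigma_t^{f\rho}/\ud\sigma_t^\rho$, evaluated at $X_t$, is $\E^\rho(f(X_0)\mid\clZ_t,X_t)$.
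\item (Flow property) $\sigma_{s+t}^\rho=\Sigma\sigma_s^\rho$, where $\Sigma$ is the positive linear map $\alpha\mapsto\sigma_t^\alpha$ computed from the increments of $Z$ on $[s,s+t]$. Under the reference measure, $\Sigma$ is independent of $\clZ_s$.
\end{itemize}

\newP{Likelihoods} A \emph{likelihood} on $[0,t]$ is an average of $D_t(h(\omega))$ over signal paths $\omega$, with respect to a deterministic probability measure. One example is $|\sigma_t^\rho|$. Also, conditioning the signal on its endpoint gives $\sigma_t^\rho(\mathrm dx)=\Lambda_x^\rho\,(\rho P_t)(\mathrm dx)$, where each $\Lambda_x^\rho$ is a likelihood. Any two likelihoods on $[0,t]$ satisfy
\begin{equation}\label{eq:lik}
\tE\big(\Lambda^p(\Lambda')^{1-p}\big)\le e^{p(p-1)\Delta^2t/2},\qquad p\ge1 .
\end{equation}
Indeed, for two single paths the left-hand side is $\exp\big(\frac12p(p-1)\|h(\omega)-h(\omega')\|^2\big)$ by \eqref{eq:Drules}. The general case follows because $(u,v)\mapsto u^pv^{1-p}$ is jointly convex.

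\newP{Forward form of the PI} For a finite non-negative measure $\beta\ne0$ and $\alpha=f\beta$ with $f\in L^2(\beta)$, define
\[
S(\alpha,\beta):=\beta(f^2),\qquad U(\alpha,\beta):=\beta(f^2)-\beta(f)^2/|\beta| .
\]
Then $\PI(c,\tau)$ is equivalent to
\begin{equation}\label{eq:fwd}
\tE\big(U(\sigma_\tau^\alpha,\sigma_\tau^\beta)\big)\le e^{-c\tau}\,U(\alpha,\beta)\qquad\text{for all such }\alpha,\beta .
\end{equation}
To see this, scale so that $\beta=\rho$ is a probability measure. The adjoint of $\LL_0$ is given by
\[
(\LL_0^*f)(X_\tau)=\E^\rho(f(X_0)\mid\clZ_\tau,X_\tau)-\E^\rho(f(X_0)\mid\clZ_\tau).
\]
It annihilates constants, and $\|\LL_0^*f\|^2$ is the left-hand side of \eqref{eq:fwd}. Since $U(f\rho,\rho)$ is the variance of $f$, \eqref{eq:fwd} says exactly that $\|\LL_0^*\|^2\le e^{-c\tau}$. By Jensen's inequality, \eqref{eq:fwd} always holds with $c=0$.

\newP{Formulae for the divergence} For priors with $\chi_0^2<\infty$, write
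\[
a_t:=|\sigma_t^\mu|,\quad b_t:=|\sigma_t^\nu|,\quad G_t:=\frac{\ud\sigma_t^\mu}{\ud\sigma_t^\nu},\quad S_t:=S(\sigma_t^\mu,\sigma_t^\nu),\quad U_t:=U(\sigma_t^\mu,\sigma_t^\nu).
\]
Then $U_0=\chi_0^2$ and $\gamma_t=G_tb_t/a_t$. Therefore
\begin{equation}\label{eq:two}
\chi_t^2=\frac{U_tb_t}{a_t^2}=\frac1{2a_t^2}\iint\big(G_t(x)-G_t(y)\big)^2\sigma_t^\nu(\mathrm dx)\,\sigma_t^\nu(\mathrm dy),\qquad J_q(t)^q=\tE\big(a_t(\chi_t^2)^q\big).
\end{equation}
Under $\sP^\nu$, the ratio $U_t/b_t$ is the conditional variance of $G_t(X_t)$ given $\clZ_t$. This is at most the conditional variance of $\gamma_0(X_0)$. Hence
\[
U_tb_t\le\frac12\iint\big(\gamma_0(x)-\gamma_0(y)\big)^2\,|\sigma_t^{\delta_x}|\,|\sigma_t^{\delta_y}|\,\nu(\mathrm dx)\,\nu(\mathrm dy).
\]
Cauchy--Schwarz and \eqref{eq:lik} give $\tE(|\sigma_t^{\delta_x}||\sigma_t^{\delta_y}|/a_t)\le e^{\Delta^2t}$. So, without any PI,
\begin{equation}\label{eq:crude}
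J_1(t)\le e^{\Delta^2t}\chi_0^2 .
\end{equation}

\subsection{The PI implies approximate domination}\label{ap:dom}

From here on, $\theta:=e^{-c\tau}$ and $M:=e^{\Delta^2\tau}$. The positive part of a signed measure is denoted $(\cdot)_+$.

\begin{lemma}\label{lem:dom}
Suppose $\PI(c,\tau)$ holds and let $\epsilon>0$. There is $K\ge1$, depending only on $(c,\tau,\Delta,\epsilon)$, with the following property. For all $\alpha,\beta,\rho\in\clP(\bS)$ and $p\in[1,2]$, the random variable
\begin{equation}\label{eq:xi}
\xi:=\big|(\sigma_\tau^\alpha-K\sigma_\tau^\beta)_+\big|
\end{equation}
satisfies
\[
\Big(\tE\big(\xi^p|\sigma_\tau^\rho|^{1-p}\big)\Big)^{1/p}\le\theta M^{(p-1)/2}+\epsilon .
\]
\end{lemma}

\begin{proof}
The subscript $\tau$ is omitted. Let $k\ge1$ and $K=k^3$. By the Hahn decomposition, there is a Borel set $H$ with $\alpha P\ge k^2\beta P$ on $H$ and $\alpha P\le k^2\beta P$ on $H^c$.

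First, $H$ has mass at most about $\theta$. Apply \eqref{eq:fwd} to the pair $(\alpha,\alpha+k\beta)$, for which $U\le S\le1$. With \eqref{eq:lik},
\[
\tE\big(S(\sigma^\alpha,\sigma^\alpha+k\sigma^\beta)\big)\le\theta+\tE\Big(\frac{|\sigma^\alpha|^2}{k|\sigma^\beta|}\Big)\le\theta+\frac Mk .
\]
If $\alpha P(H)>0$, restrict the integral defining $S$ to $H$ and use Cauchy--Schwarz. The left-hand side is then at least
\[
\frac{\alpha P(H)^2}{\alpha P(H)+k\,\beta P(H)}\ge\frac{\alpha P(H)}{1+1/k}.
\]
In all cases,
\begin{equation}\label{eq:H}
\alpha P(H)\le(1+1/k)(\theta+M/k).
\end{equation}

Next, $\xi\le\sigma^\alpha(H)+\zeta$, where $\zeta:=(\sigma^\alpha-K\sigma^\beta)_+(H^c)$. On $H^c$ we have $K\beta P\ge k\,\alpha P$. Since $(u-kv)_+\le u^2/(kv)$ for $u,v>0$, \eqref{eq:lik} gives
\[
\tE(\zeta)\le\int_{H^c}\tE\big((\Lambda_x^\alpha-k\Lambda_x^\beta)_+\big)\,\alpha P(\mathrm dx)\le\frac Mk .
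\]
Also $\zeta\le|\sigma^\alpha|$. By Cauchy--Schwarz and \eqref{eq:lik} with $p=3$,
\[
\tE\Big(\frac{\zeta^2}{|\sigma^\rho|}\Big)\le\big(\tE(\zeta)\big)^{1/2}\Big(\tE\Big(\frac{|\sigma^\alpha|^3}{|\sigma^\rho|^2}\Big)\Big)^{1/2}\le M^2k^{-1/2}.
\]

The quantity to be bounded is the norm of $\xi/|\sigma^\rho|$ in $L^p(\sP^\rho)$. Now $\sigma^\alpha(H)$ is $\alpha P(H)$ times a likelihood. By Minkowski's inequality, \eqref{eq:lik}, \eqref{eq:H} and $p\le2$, the norm is at most
\[
(1+1/k)(\theta+M/k)M^{(p-1)/2}+Mk^{-1/4}.
\]
It remains to take $k$ large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{ap:upper}

In this proof the subscript $n$ stands for time $n\tau$, and $\tE_n:=\tE(\cdot\mid\clZ_{n\tau})$. The flow map from $n\tau$ to $(n+1)\tau$ is $\Sigma_{n+1}$. By \eqref{eq:fwd}, $\tE_n(U_{n+1})\le\theta U_n$. Therefore
\[
\E^\mu\big((\chi_n^2)^{1/2}\big)=\tE\big((U_nb_n)^{1/2}\big)\le\big(\tE(U_n)\big)^{1/2}\le(\theta^n\chi_0^2)^{1/2},
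\]
which is \eqref{eq:half}. The proof of \eqref{eq:main} has five steps.

\newP{1. Constants} Choose $\kappa_0$ and $\kappa$ such that
\[
\max\{\theta^q,\;\theta^{2q}M^{q(2q-1)}\}=e^{-q\eta_q\tau}<\kappa_0<\kappa<e^{-q\eta\tau}.
\]
Use Lemma~\ref{lem:dom}, with $p=1$ and $p=2q$, to fix $K$ such that $(\tE(\xi))^q\le\kappa_0$ and $\tE(\xi^{2q}|\sigma_\tau^\rho|^{1-2q})\le\kappa_0$ always hold. Let $\xi,\xi'$ be any two variables of the form \eqref{eq:xi}, and let $\Lambda=|\sigma_\tau^\rho|$ for any $\rho\in\clP(\bS)$. H\"older's inequality gives
\begin{align}
\tE\big(\xi^q\Lambda^{1-q}\big)&\le\kappa_0,\label{eq:H1}\\
\tE\big(\xi^s(\xi')^{2q-s}\Lambda^{1-2q}\big)&\le\kappa_0,\qquad0\le s\le2q,\label{eq:H2}
\end{align}
with the convention $0^0=1$. By the flow property, these bounds hold under $\tE_n$ for $\clZ_{n\tau}$-measurable initial measures. The constants $K_1,K_2,\ldots$ below depend only on $(c,\tau,\Delta,q,\eta)$.

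\newP{2. Remainders} Define measures $R_n,R_n'$, with masses $r_n,r_n'$, by
\begin{align*}
R_0&=(\nu-2\mu)_+,&R_{n+1}&=\big(\Sigma_{n+1}R_n-Kr_n\Sigma_{n+1}\pi_n^\mu\big)_+,\\
R_0'&=(\mu-2\nu)_+,&R_{n+1}'&=\big(\Sigma_{n+1}R_n'-Kr_n'\Sigma_{n+1}\pi_n^\nu\big)_+ .
\end{align*}
Given $\clZ_{n\tau}$, each of $r_n$ and $r_n'$ is multiplied in the next step by a variable of the form \eqref{eq:xi}. Each of $a_n$ and $b_n$ is multiplied by a variable of the form $|\sigma_\tau^\rho|$. Since $1-2u$ and $u-2$ are both at most $(u-1)^2$,
\[
r_0,\;r_0'\le\min\{1,\chi_0^2\}.
\]
By induction, using $\Sigma_{n+1}\pi_n^\mu=\sigma_{n+1}^\mu/a_n$,
\[
R_n\le\sigma_n^\nu\le\Big(2+K\sum_{j<n}\frac{r_j}{a_j}\Big)\sigma_n^\mu+R_n .
\]
The same holds with the roles of $\mu$ and $\nu$ exchanged. Taking masses,
\begin{equation}\label{eq:ratio}
r_n\le b_n,\qquad\frac{b_n}{a_n}\le2+K\sum_{j\le n}\frac{r_j}{a_j},\qquad\frac{a_n}{b_n}\le2+K\sum_{j\le n}\frac{r_j'}{b_j}.
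\end{equation}

\newP{3. Bound for $u_n:=\tE(r_n^q\,a_nb_n^{-q})$} By \eqref{eq:H1}, $\tE_n(r_{n+1}^qb_{n+1}^{1-q})\le\kappa\,r_n^qb_n^{1-q}$. With the last inequality in \eqref{eq:ratio},
\[
u_n\le2\kappa^nr_0^q+K\sum_{j\le n}\kappa^{n-j}\,\tE\big((r_j/b_j)^q\,r_j'\big).
\]
Because $r_j\le b_j$ and $2q-1\le q$, the exponent $q$ in the sum may be lowered to $2q-1$. Then $j$ applications of \eqref{eq:H2} with $s=2q-1$ give
\[
\tE\big(r_j^{2q-1}r_j'\,b_j^{1-2q}\big)\le\kappa^jr_0^{2q-1}r_0'\le\kappa^j(\chi_0^2)^q .
\]
Hence
\begin{equation}\label{eq:u}
u_n\le3K(n+1)\kappa^n(\chi_0^2)^q .
\end{equation}

\newP{4. Bound for $v_n:=\tE(S_n^q\,r_n^q\,a_n^{1-2q})$} Define the probability measure $\hat\pi_n:=G_n^2\sigma_n^\nu/S_n$. Since $\sigma_{n+1}^\mu=\Sigma_{n+1}(G_n\sigma_n^\nu)$, the conditional Jensen inequality gives
\[
G_{n+1}^2\sigma_{n+1}^\nu\le\Sigma_{n+1}(G_n^2\sigma_n^\nu)=S_n\Sigma_{n+1}\hat\pi_n .
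\]
For all $G,z\ge0$ one has $G^2\le(G^2-z^2)_++zG$. Take $G=G_{n+1}$ and $z^2=KS_n/b_n$, and integrate against $\sigma_{n+1}^\nu=b_n\Sigma_{n+1}\pi_n^\nu$. The result is
\[
S_{n+1}\le S_n\hat\xi+(KS_n/b_n)^{1/2}a_{n+1},\qquad\hat\xi:=\big|(\Sigma_{n+1}\hat\pi_n-K\Sigma_{n+1}\pi_n^\nu)_+\big| .
\]
Raise this to the power $q$, which is subadditive, and multiply by $r_{n+1}^qa_{n+1}^{1-2q}$. Apply \eqref{eq:H2} with $s=q$ to the first term and \eqref{eq:H1} to the second:
\[
\tE_n\big(S_{n+1}^qr_{n+1}^qa_{n+1}^{1-2q}\big)\le\kappa_0\,S_n^qr_n^qa_n^{1-2q}+\kappa_0K^{q/2}(S_n/b_n)^{q/2}r_n^qa_n^{1-q}.
\]
The product $(S_n/b_n)^{q/2}r_n^qa_n^{1-q}$ is the geometric mean of the integrands of $v_n$ and $u_n$. Therefore
\[
v_{n+1}\le\kappa_0v_n+\kappa_0(Kv_nu_n)^{1/2}\le\kappa v_n+K_1u_n,\qquad K_1:=\frac{\kappa_0^2K}{4(\kappa-\kappa_0)}.
\]
Initially $v_0=((1+\chi_0^2)r_0)^q\le2(\chi_0^2)^q$. With \eqref{eq:u},
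\begin{equation}\label{eq:v}
v_n\le K_2(n+1)^2\kappa^n(\chi_0^2)^q .
\end{equation}

\newP{5. Conclusion} By \eqref{eq:fwd} and H\"older's inequality, $\tE_n(U_{n+1}^qa_{n+1}^{1-q})\le\theta^qU_n^qa_n^{1-q}$, and $\theta^q\le\kappa$. Use \eqref{eq:two}, the middle inequality in \eqref{eq:ratio}, the bound $U_j\le S_j$, and \eqref{eq:v}:
\begin{align*}
J_q(n\tau)^q=\tE\big(U_n^qa_n^{1-q}(b_n/a_n)^q\big)
&\le2\,\tE\big(U_n^qa_n^{1-q}\big)+K\sum_{j\le n}\tE\big(U_n^qa_n^{1-q}(r_j/a_j)^q\big)\\
&\le2\kappa^n(\chi_0^2)^q+K\sum_{j\le n}\kappa^{n-j}v_j\\
&\le K_3(n+1)^3\kappa^n(\chi_0^2)^q\;\le\;K_4\,e^{-q\eta n\tau}(\chi_0^2)^q .
\end{align*}
Finally, let $n\tau\le T<(n+1)\tau$. Apply \eqref{eq:crude} conditionally on $\clZ_{n\tau}$, with priors $\pi_n^\mu$ and $\pi_n^\nu$. Jensen's inequality then gives $J_q(T)\le MJ_q(n\tau)$, and \eqref{eq:main} follows. \qed

\subsection{Proof of Lemma~\ref{lem:reset}}\label{ap:reset}

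Let $\rho\in\clP(\bS)$ and $f\in L^2(\rho)$. Adding a constant to $f$ changes neither side of \eqref{eq:fwd}, so assume $\rho(f)=0$. Let $\mathcal G$ be the $\sigma$-algebra generated by the Poisson process. By Jensen's inequality,
\[
\tE\big(U(\sigma_t^{f\rho},\sigma_t^\rho)\big)\le\E^\rho(Y^2),\qquad Y:=\E^\rho(f(X_0)\mid\clZ_t,X_t,\mathcal G).
\]
The event of no reset in $[0,t]$ contributes at most $e^{-ct}\rho(f^2)$ to $\E^\rho(Y^2)$.

On the complementary event, $X_t$ is $\mathcal G$-measurable. Given $\mathcal G$, let $\Lambda^x$ be the likelihood of the path started at $x$, and let $\Lambda=\int\Lambda^x\rho(\mathrm dx)$. Then $Z_{[0,t]}$ has conditional density $\Lambda$, and $Y=\int f(x)(\Lambda^x/\Lambda-1)\rho(\mathrm dx)$. By Cauchy--Schwarz and \eqref{eq:lik}, on this event
\[
\E^\rho(Y^2\mid\mathcal G)\le(e^{\Delta^2t}-1)\rho(f^2).
\]

Thus \eqref{eq:fwd} holds at horizon $t$, for all priors, with the factor
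\[
e^{-ct}+(1-e^{-ct})(e^{\Delta^2t}-1)=1-ct+O(t^2).
\]
Iterate $n$ times with $t=\tau/n$, using the flow property, and let $n\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{ap:lower}

\newP{The priors} Take $\nu(\mathrm dx)=(1+x)^{-2}\ud x$ in part (a) and $\nu=\bar\mu$ in part (b). Let $I_k:=[k,k+1)$, and let $k_0$ be a large integer. For each $k\ge k_0$, choose an interval $I_k'\subset I_k$ with $\nu(I_k')=k^2e^{-2k^2}\le\frac12\nu(I_k)$. Define $\mu=\gamma_0\nu$ by
\[
\gamma_0=k^{-2}e^{k^2}\ \text{ on }I_k',\qquad\gamma_0=e^{-k^2}\ \text{ on }I_k\setminus I_k' ,
\]
with $\gamma_0$ equal on $[0,k_0)$ to the positive constant that makes $|\mu|=1$.

The priors are equivalent. Since $\mu(I_k)\le2e^{-k^2}$, all exponential moments of $\mu$ are finite. Since $\int_{I_k}\gamma_0^2\ud\nu\le2k^{-2}$, we have $\chi^2(\mu\mid\nu)\to0$ as $k_0\to\infty$. Fix $k_0$ so that $\chi^2(\mu\mid\nu)\le\epsilon$.

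Write $g_x(t):=h(x+t)$. Almost surely, $X_T\ge T$ only if there has been no reset. So $G_T(x+T)=\gamma_0(x)$, and the restriction of $\sigma_T^\nu$ to $[T,\infty)$ is the translate of $e^{-cT}D_T(g_x)\nu(\mathrm dx)$. In \eqref{eq:two}, keep only the pairs with one starting point in $I_k'$ and the other in $I_k\setminus I_k'$. For these pairs, the values of $\gamma_0$ differ by at least $\frac12k^{-2}e^{k^2}$. Hence, for all $k\ge k_0$,
\begin{equation}\label{eq:spike}
\chi_T^2\ge\frac{\nu(I_k)}{8k^2}\,\frac{e^{-2cT}}{a_T^2}\iint D_T(g_x)D_T(g_y)\,\nu(\mathrm dx\mid I_k')\,\nu(\mathrm dy\mid I_k\setminus I_k').
\end{equation}
In both parts, $h$ is designed so that the signal started from $\mu$ is unlikely to imitate $g_x$ for $x\in I_k$.

\newP{Part (a)} Fix a positive integer $n_0$. Let $h=\Delta$ on $\bigcup_{n\ge n_0}[n^3,n^3+n+1]$ and $h=0$ elsewhere. If $n^3\le x<(n+1)^3$, then $\int_0^xh\le2n^2\Delta$. Thus $\int_0^xh\le\phi\Delta x$ for all $x$, where $\phi:=2/n_0$. Summing over the stretches between resets,
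\begin{equation}\label{eq:occ}
\int_0^Th(X_t)\ud t\le\phi\Delta(X_0+T).
\end{equation}

For large $T$, take $k=\lceil T\rceil^3$. Then $g_x\equiv\Delta$ on $[0,T]$ for every $x\in I_k$. Let $\mathsf Q$ be the law under which $Z$ has drift $2q\Delta$. By \eqref{eq:spike} and \eqref{eq:Drules},
\[
J_q(T)^q\ge\Big(\frac{\nu(I_k)}{8k^2}e^{-2cT}\Big)^q\tE\big(D_T(\Delta)^{2q}a_T^{1-2q}\big)
=\Big(\frac{\nu(I_k)}{8k^2}e^{((2q-1)\Delta^2-2c)T}\Big)^q\E^{\mathsf Q}\big(a_T^{1-2q}\big).
\]
By Jensen's inequality, $\E^{\mathsf Q}(a_T^{1-2q})\ge(\E^{\mathsf Q}(a_T))^{1-2q}$. By \eqref{eq:Drules} and \eqref{eq:occ},
\[
\E^{\mathsf Q}(a_T)=\E^\mu\Big(\exp\Big(2q\Delta\int_0^Th(X_t)\ud t\Big)\Big)\le e^{2\phi\Delta^2T}\int e^{2\phi\Delta^2x}\mu(\mathrm dx).
\]
The factor $\nu(I_k)/k^2$ decays only polynomially in $T$, and $(2q-1)/q\le1$. Therefore
\[
\liminf_{T\to\infty}\frac1T\log J_q(T)\ge(2q-1)\Delta^2-2c-2\phi\Delta^2 .
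\]
Choose $n_0$ so that $2\phi\Delta^2\le\epsilon$.

\newP{Part (b), construction} Now $\nu(I_k)$ is exponentially small in $k$, so $k$ can only be a small multiple of $T$. The function $h$ is chosen so that a delayed copy of $g_x$ rarely agrees with $g_x$.

Fix $\delta\in(0,1)$ with $(2+c+\Delta^2)\delta\le\epsilon$. Choose the remaining parameters in this order:
\begin{itemize}
\item $\lambda:=1+\delta/4$ and $N:=2+\lceil\log(2/\delta)/\log\lambda\rceil$;
\item $m$ so large that $2N\lambda^{1-m}\le\delta/2$;
\item $s$ so large that $c\le\delta e^{\delta s}$ and $8\Delta\sqrt{m/w}\le\delta$, where $w:=(\lambda-1)s<s$.
\end{itemize}
Let $0,e_0,\ldots,e_{m-1}\in\R^m$ be the vertices of a regular simplex of side $\Delta$. Thus $|e_i|^2=\Delta^2$, and $e_i\cdot e_j=\Delta^2/2$ for $i\ne j$. Define
\[
h=0\ \text{ on }[0,s),\qquad h=e_{j\bmod m}\ \text{ on the block }[s\lambda^j,s\lambda^{j+1}),\quad j=0,1,2,\ldots
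\]
The fraction of $[0,z]$ on which $h=e_i$ is largest, locally in $z$, at the right endpoints of the blocks carrying $e_i$. Summing a geometric series, for all $z$ and $i$,
\begin{equation}\label{eq:frac}
\operatorname{Leb}\{x\le z:h(x)=e_i\}\le\frac{1-\lambda^{-1}}{1-\lambda^{-m}}\,z\le\frac\delta2\,z .
\end{equation}

Let $k=\lceil\delta T\rceil$, with $T$ so large that $\max\{k_0,s\}\le k\le T-1$. Fix $x,y\in I_k$. For $t\le T$, the points $x+t$ and $y+t$ lie in $[\delta T,2T]$, which meets at most $N$ blocks. Each block endpoint separates these two points for a time at most $1$. Hence $\langle g_x,g_y\rangle\ge\Delta^2(T-N)$.

Let $\mathsf Q$ be the law under which $\bar W_t:=Z_t-\int_0^t(g_x+g_y)$ is a B.M. By \eqref{eq:Drules},
\begin{equation}\label{eq:Q}
\tE\big(D_T(g_x)D_T(g_y)/a_T\big)\ge e^{\Delta^2(T-N)}\,\E^{\mathsf Q}(1/a_T).
\end{equation}
For a signal path on $[0,T]$, let $\ell$ be the time it spends in $[s,\infty)$. Let $\ell_x$ be the time during which $h(X_t)=g_x(t)$, and define $\ell_y$ likewise. The inner products of the simplex give
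\begin{equation}\label{eq:logD}
\log D_T(h(X))=\int_0^Th(X_t)\cdot\mathrm d\bar W_t+\frac{\Delta^2}2(\ell+\ell_x+\ell_y).
\end{equation}
Since $a_T$ is the average of $D_T(h(X))$ over paths started from $\mu$, it suffices to bound the terms of \eqref{eq:logD}.

\newP{Part (b), the noise term} Cover $[0,T)$ by $\lceil T/w\rceil$ half-open windows of length $w$. Every block has length at least $w$. So, before its first reset in a window, a path visits at most two blocks. After that reset it stays in $[0,s)$ until the window ends. Hence, simultaneously for all paths,
\[
\int_0^Th(X_t)\cdot\mathrm d\bar W_t\le\Omega:=2\Delta\sum_{\text{windows}}\ \sup_{t,t'\in\text{window}}|\bar W_t-\bar W_{t'}| .
\]
By Doob's inequality, each supremum has mean at most $4\sqrt{mw}$. Therefore $\E^{\mathsf Q}(\Omega)\le\delta(T+w)$.

\newP{Part (b), the agreement times} Suppose $X_0\le\delta T/2$. For $t\le T$,
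\[
\lambda X_t\le\lambda(\delta T/2+t)\le\delta T+t\le x+t .
\]
So $X_t$ lies below the block containing $x+t$. If $h(X_t)=g_x(t)$, then $X_t$ must lie at least $m$ blocks below it, and hence $X_t\le2\lambda^{1-m}T$.

Split $[0,T]$ into at most $N$ intervals on which $g_x$ is constant. Before the first reset in such an interval, $X$ increases at unit speed, so the agreement time is at most $2\lambda^{1-m}T$. Each later stretch starts from $0$, so by \eqref{eq:frac} it agrees with $g_x$ for at most a fraction $\delta/2$ of its duration in the interval. Therefore
\[
\ell_x\le2N\lambda^{1-m}T+\delta T/2\le\delta T ,
\]
and likewise $\ell_y\le\delta T$.

\newP{Part (b), the occupation time} Let $r:=(\Delta^2/2-c)_++\delta$ and $\psi(z):=e^{\delta\min\{z,s\}}$. Then
\[
\mathcal A\psi+\tfrac12\Delta^2\mathbf 1_{[s,\infty)}\psi\le r\psi .
\]
Indeed, on $[0,s)$ the left-hand side is $\delta\psi+c(1-\psi)\le\delta\psi$. On $[s,\infty)$ it is $c+(\Delta^2/2-c)\psi$, and $c\le\delta\psi$ there. Since $1\le\psi\le e^{\delta s}$, Dynkin's formula gives $\E^\mu(e^{\Delta^2\ell/2})\le e^{\delta s+rT}$.

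\newP{Part (b), conclusion} For paths with $X_0>\delta T/2$, use $\ell+\ell_x+\ell_y\le3T$. The tail of $\mu$ is superexponential. So for large $T$, uniformly in $x,y\in I_k$,
\[
a_T\le e^\Omega\Big(e^{\delta s+(r+\Delta^2\delta)T}+e^{3\Delta^2T/2}\mu\big((\delta T/2,\infty)\big)\Big)\le2e^{\Omega+\delta s+(r+\Delta^2\delta)T}.
\]
By Jensen's inequality,
\[
\E^{\mathsf Q}(1/a_T)\ge\tfrac12e^{-\delta(s+w)}e^{-(r+\delta+\Delta^2\delta)T}.
\]
Combine this with \eqref{eq:spike} and \eqref{eq:Q}, and note that $\frac1T\log\nu(I_k)\to-c\delta$. The result is
\[
\liminf_{T\to\infty}\frac1T\log J_1(T)\ge\Delta^2-2c-(\Delta^2/2-c)_+-(2+c+\Delta^2)\delta .
\]
The first three terms on the right add up to $\min\{\Delta^2-2c,\;\Delta^2/2-c\}$. \qed

\subsection{Proof of Proposition~\ref{prop:three}}\label{ap:three}

Fix $p\in(0,1)$ and $\ua\in[0,1)$. For small $\epsilon>0$, take
\[
\mu=(1-\ua p-\epsilon,\;\epsilon,\;\ua p),\qquad\nu=(1-p-\epsilon^3,\;\epsilon^3,\;p).
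\]
Then $\min\gamma_0=\ua$, and $\epsilon\chi_0^2\to1$ as $\epsilon\to0$. Write
\[
\Lambda_t:=D_t(\Delta),\qquad\bar\Lambda:=e^{-cT}\Lambda_T+\int_0^Tce^{-ct}\Lambda_t\ud t .
\]
Then $a_T=\mu(0)+(1-\mu(0))\bar\Lambda$. For $i=1,2$ we have $\sigma_T^\nu(i)=e^{-cT}\Lambda_T\nu(i)$ and $G_T(i)=\gamma_0(i)$. Keeping only these two states in \eqref{eq:two},
\[
\chi_T^2\ge(\epsilon^{-2}-\ua)^2\epsilon^3p\,e^{-2cT}\Lambda_T^2/a_T^2 .
\]
By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{\epsilon\to0}\Big(\frac{J_q(T)}{\chi_0^2}\Big)^q\ge(pe^{-2cT})^q\,\tE\Big(\Lambda_T^{2q}(1-\ua p+\ua p\bar\Lambda)^{1-2q}\Big).
\end{equation}
For (a), take $\ua=0$, use \eqref{eq:Drules}, and let $p\to1$.

For (b), take $q=1$. Let $\mathsf Q$ be the law under which $\bar W_t:=Z_t-\Delta t$ is a B.M. The right-hand side of \eqref{eq:fatou} equals
\[
pe^{-2cT}\,\E^{\mathsf Q}\Big(\Big(\frac{1-\ua p}{\Lambda_T}+\ua p\,\frac{\bar\Lambda}{\Lambda_T}\Big)^{-1}\Big).
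\]
Under $\mathsf Q$, $1/\Lambda_T=e^{-\Delta\bar W_T-\Delta^2T/2}$. By time reversal and scaling, $\int_0^T(\Lambda_t/\Lambda_T)\ud t$ has the law of $\Delta^{-2}\int_0^{\Delta^2T}e^{\bar W_u-u/2}\ud u$. Both tend to zero in probability as $\Delta\to\infty$, so $\bar\Lambda/\Lambda_T\to e^{-cT}$. A second use of Fatou's lemma shows that the supremum is at least $e^{-cT}/\ua$. The reverse inequality is \eqref{eq:KJM}, which applies by Lemma~\ref{lem:reset}. \qed

\subsection{Proofs of Propositions~\ref{prop:doeblin} and~\ref{prop:finite}}\label{ap:model}

\newP{Proof of Prop.~\ref{prop:doeblin}} Suppose $\PI(c,\tau)$ holds. Choose $k$ so that the right-hand side of \eqref{eq:H} is a number $\theta'<1$. On $H^c$ we have $\beta P_\tau\ge k^{-2}\alpha P_\tau$. Hence $|\alpha P_\tau\wedge\beta P_\tau|\ge(1-\theta')/k^2$ for all $\alpha,\beta\in\clP(\bS)$, and $\varepsilon_\tau>0$.

Conversely, let $\varepsilon_\tau>0$. For two likelihoods on $[0,\tau]$, Cauchy--Schwarz and \eqref{eq:lik} give
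\[
1\le\tE(\Lambda\wedge\Lambda')\,\tE\Big(\frac{\Lambda^2}{\Lambda\wedge\Lambda'}\Big)\le(1+M)\,\tE(\Lambda\wedge\Lambda').
\]
Apply this to $\Lambda_z^{\delta_x}$ and $\Lambda_z^{\delta_y}$, and integrate over $z$ against $P_\tau(x,\cdot)\wedge P_\tau(y,\cdot)$. It follows that the laws of $(Z_{[0,\tau]},X_\tau)$ from any two initial states have overlap at least $\varepsilon':=\varepsilon_\tau/(1+M)$.

A Markov kernel whose rows have pairwise overlap at least $\varepsilon'$ contracts the $\chi^2$-divergence by the factor $1-\varepsilon'$ \cite{DLM}. Apply this to $(1+tf)\rho$ and $\rho$, with $f$ bounded and centered and $t$ small. This gives
\[
\var^\rho\big(\E^\rho(f(X_0)\mid\clZ_\tau,X_\tau)\big)\le(1-\varepsilon')\var^\rho(f(X_0)),
\]
which extends to $f\in L^2(\rho)$ by density. The left-hand side is at least $\|\LL_0^*f\|^2$. So $\PI(c,\tau)$ holds with $e^{-c\tau}=1-\varepsilon'$. \qed

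\newP{Proof of Prop.~\ref{prop:finite}} A finite chain has $\varepsilon_\tau>0$ exactly when it has one closed class. Hence (i) and (ii) are equivalent by Prop.~\ref{prop:doeblin}.

Assume (i) and (ii), and let $\bar\gamma:=\max\gamma_0$. Put $L_T:=a_T/b_T$ and $V_T:=U_T/b_T$. Since $G_T\le\bar\gamma$, we have $L_T\le\bar\gamma$ and $V_T\le\bar\gamma L_T$. By \eqref{eq:two}, for $\epsilon\in(0,1)$,
\[
J_1(T)=\E^\nu(V_T/L_T)\le\epsilon^{-1}\tE(U_T)+\bar\gamma\,\sP^\nu(L_T<\epsilon).
\]
The first term tends to zero as $T\to\infty$ by \eqref{eq:fwd}.

For the second term, use ergodicity to couple chains started from $\nu$ and $\mu$ so that they agree after a time with finite mean $\bar t$. The quantity $\E^\nu(-\log L_T)$ is the relative entropy of $\sP^\nu|_{\clZ_T}$ with respect to $\sP^\mu|_{\clZ_T}$. By convexity of relative entropy, it is at most $\Delta^2\bar t/2$. Markov's inequality for $\log(\bar\gamma/L_T)\ge0$ gives
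\[
\sP^\nu(L_T<\epsilon)\le\frac{\log\bar\gamma+\Delta^2\bar t/2}{\log(\bar\gamma/\epsilon)} .
\]
Let $T\to\infty$ and then $\epsilon\to0$ to obtain (iii).

Finally, suppose (i) fails. Take priors $\mu$ and $\mu'$ supported on two different closed classes, and put $\nu=\frac12(\mu+\mu')$. The measures $\sigma_T^\mu$ and $\sigma_T^{\mu'}$ have disjoint supports. Therefore
\begin{equation}\label{eq:const}
\chi_T^2=\frac{|\sigma_T^{\mu'}|}{|\sigma_T^\mu|},\qquad\E^\mu(\chi_T^2)=\tE\big(|\sigma_T^{\mu'}|\big)=1\qquad\text{for all }T\ge0 .
\end{equation}
So (iii) fails. \qed

\end{document}
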